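# Sharp Limits of Rotation-Equivariant and Reweighted Sparse Covariance Matrix Estimation Under Heavy Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Suppose that a $d\times d$ covariance matrix has $s$ nonzero entries and that every coordinate has fourth moment at most $K$. The $\ell^1$-penalized entrywise Huber estimator then has squared Frobenius error $O(Ks\log d/n)$. We ask how much of this can be achieved by computing a robust scatter matrix from whole observations and thresholding it. Let $D=d^2/s$. For the sample covariance, the worst-case squared error is of order $Ks\min\{1,D^{1/2}/n\}$. No rotation-equivariant scatter estimator improves this by more than a constant factor. The best possible reweighting of the observations gives $Ks\min\{1,D^{1/3}/n\}$, and deleting observations of large $\ell^4$ norm attains it. The bounds have no logarithmic gaps, and we obtain matching bounds for every moment order $q\ge4$.

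Keywords: Heavy tails, fourth moment, rotation equivariance, reweighting, thresholding.

## I. Introduction

Large covariance matrices are needed in principal component analysis, discriminant analysis and portfolio selection. When there are more variables than samples, it is common to assume that most entries vanish. One then thresholds the sample covariance [2][3] or fits it under an $\ell^1$ penalty [4].

Heavy tails damage these methods, because one observation can create many large entries. The manuscript [1] therefore applies a Huber loss separately to each product $x_{ik}x_{il}$. It obtains the Frobenius rate $\sqrt{s\log d/n}$ under coordinatewise fourth moments. Related entrywise estimators appear in [5][6].

The classical remedy treats each observation as a unit. This is how the scatter M-estimators of Maronna [7] and Tyler [8] work, and also the spectrum-wise truncation of [5]. For elliptical data, thresholding Tyler's estimator recovers a sparse shape matrix at the optimal rate [9]. The introduction of [1] sets aside both the square loss and scatter M-estimation, but gives no lower bound for either. This leaves a natural question: *must robustification be entrywise, and exactly how much is lost otherwise?*

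The closest negative results concern other criteria. The sample covariance can violate the max-norm bound required of a pilot estimator in [6]. The stability condition behind filtering for sparse means can fail without coordinatewise clipping [10, Example 1]. Affine equivariant estimators break down under cellwise contamination [11]. Rotation invariance, and confinement to the span of the data, are also known obstacles in sparse prediction [12][13], and we borrow the use of rotations and Hadamard matrices from that work. In our problem the data are uncontaminated, and the thresholding step does use the coordinates.

For the sample covariance under $q>4$ moments, the best upper bound we know is [14, Theorem 2.1], which controls the mean squared error. For i.i.d. data and $D=d^2/s$, its optimized polynomial term gives Frobenius error $\sqrt s\,D^{2/q}n^{2/q-1}$. We show that at any fixed confidence level the correct factor is $D^{1/q}$.

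In this paper we determine the best rate within each of these families. With fourth moments at most $K$, the answer is as follows. The first three errors are capped at the trivial value $Ks$.

| Method | Worst-case squared error | Sample size for squared error $o(Ks)$ when $s\asymp d$ |
|---|---|---|
| Sample covariance, thresholded | $\asymp KsD^{1/2}/n$ | $n\gg d^{1/2}$ |
| Best rotation-equivariant estimator, thresholded | $\asymp KsD^{1/2}/n$ | $n\gg d^{1/2}$ |
| Best reweighting, thresholded | $\asymp KsD^{1/3}/n$ | $n\gg d^{1/3}$ |
| Entrywise Huber loss [1] | $\lesssim Ks\log d/n$ | $n\gg\log d$ |

*Notations.* We write $\|\cdot\|_F$ for the Frobenius norm. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_{1,\mathrm{off}}$ are the entrywise $\ell^1$ norms with and without the diagonal. The average of the entries of $\mathbf A$ over a set $\mathcal N$ of positions is $\operatorname{av}_{\mathcal N}\mathbf A$, and $|\mathbf A|$ is taken entrywise. The largest power of two not exceeding $z$ is $\lfloor z\rfloor_2$. Constants $c,C$ and those in $\lesssim,\asymp$ depend only on $q$ unless stated otherwise.

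## II. Problem Formulation

We observe i.i.d. zero-mean vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ with covariance $\mathbf\Sigma^*$. The estimator of [1] minimizes

$$\sum_{k,l}\frac1n\sum_{i=1}^n\rho_\alpha(\Sigma_{kl}-x_{ik}x_{il})+\lambda\|\mathbf\Sigma\|_{1,\mathrm{off}},$$

where $\rho_\alpha$ is the Huber loss. Its competitors first compute a symmetric *pilot* matrix $\mathbf A=\mathbf A(\mathbf x_1,\dots,\mathbf x_n)$ and then sparsify it, for example by

$$\widehat{\mathbf\Sigma}=\arg\min_{\mathbf\Sigma}\Big\{\tfrac12\|\mathbf\Sigma-\mathbf A\|_F^2+\lambda\|\mathbf\Sigma\|_{1,\mathrm{off}}\Big\}.\tag{1}$$

Following [3], we call $\mathbf\Theta$ a *thresholding* of $\mathbf A$ if there is $\lambda\ge0$ such that, for all $k\ne l$,

$$|\Theta_{kl}|\le|A_{kl}|,\qquad|\Theta_{kl}-A_{kl}|\le\lambda,\qquad\Theta_{kl}=0\ \text{ if }|A_{kl}|\le\lambda.\tag{2}$$

The diagonal is unrestricted. This covers (1), hard thresholding and SCAD. We study three classes of pilots.

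1. $\mathcal A_{\rm sq}$ contains only $\mathbf S_n=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$. With this pilot, (1) is the Huber estimator at $\alpha=\infty$.
2. $\mathcal A_{\rm eq}$ contains every pilot satisfying $\mathbf A(\mathbf O\mathbf x_1,\dots,\mathbf O\mathbf x_n)=\mathbf O\mathbf A(\mathbf x_1,\dots,\mathbf x_n)\mathbf O^\top$ for all orthogonal $\mathbf O$. Examples are scatter M-estimators (set to zero where undefined), their regularizations toward the identity, spectrum-wise truncation and eigenvalue shrinkage.
3. $\mathcal A_{\rm wt}$ contains every pilot that agrees off the diagonal with $\sum_{i,j}W_{ij}\mathbf x_i\mathbf x_j^\top$, where the symmetric matrix $\mathbf W$ is an arbitrary function of the data. Diagonal $\mathbf W$ gives all rules that delete or reweight observations. General $\mathbf W$ also gives weighted pairwise differences.

For $\delta\in(0,1/2)$, define

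$$\mathcal R_\delta(\mathcal A)=\inf_{\widehat{\mathbf\Sigma}}\ \sup_P\ \inf\big\{\epsilon:\Pr\nolimits_P(\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_F>\epsilon)\le\delta\big\}.$$

The supremum is over the laws in Assumption 1 below. The outer infimum is over all estimators that are thresholdings of a pilot in $\mathcal A$. They may use the parameters of the assumption, and their level $\lambda$ may depend on the data.

## III. Theoretical Results

Throughout, $q\ge4$ and $2d\le s\le d^2/256$. Thus $D=d^2/s\ge256$ and $s\ge4D$.

**Assumption 1.** *The samples have zero mean, $\mathbb E|x_{ik}|^q\le\sigma^{q/2}$ for all $k$, and $\mathbf\Sigma^*$ has at most $s$ nonzero entries, counting the diagonal.*

**Remark 2.** For $q=4$ this is the model of [1], with $K=\sigma^2$. By scaling, we take $\sigma=1$ in all proofs and constructions.

We begin with the upper bounds. Put $\Phi_\lambda(\mathbf E)=\sum_{k,l}(|E_{kl}|-\lambda)_+^2$. The following form of the usual basic inequality allows some errors to exceed the penalty level.

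**Lemma 3.** *The solution of (1) satisfies*

$$\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_F\le3\lambda\sqrt s+\Phi_\lambda(\mathbf A-\mathbf\Sigma^*)^{1/2}.$$

*The same holds if (1) is restricted to positive semidefinite matrices.*

*Proof:* Let $\mathbf\Delta=\widehat{\mathbf\Sigma}-\mathbf\Sigma^*$ and $\mathbf E=\mathbf A-\mathbf\Sigma^*$. Let $\mathcal S$ be the union of the support of $\mathbf\Sigma^*$ and the diagonal, so $|\mathcal S|\le2s$. Strong convexity and the feasibility of $\mathbf\Sigma^*$ give

$$\|\mathbf\Delta\|_F^2\le\langle\mathbf E,\mathbf\Delta\rangle+\lambda\|\mathbf\Delta_{\mathcal S}\|_1-\lambda\|\mathbf\Delta_{\overline{\mathcal S}}\|_1.$$

Now use $\langle\mathbf E,\mathbf\Delta\rangle\le\lambda\|\mathbf\Delta\|_1+\Phi_\lambda(\mathbf E)^{1/2}\|\mathbf\Delta\|_F$ and $\|\mathbf\Delta_{\mathcal S}\|_1\le\sqrt{2s}\|\mathbf\Delta\|_F$. ■

For $t>0$, define the trimmed pilot

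$$\mathbf A_t=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^\top\,1\big(\|\mathbf x_i\|_q^q\le\sigma^{q/2}nd/t\big)\in\mathcal A_{\rm wt}.$$

Shrinking observations by their $\ell^4$ norm was proposed in [15] for estimation in the spectral norm.

**Proposition 4.** *Suppose that Assumption 1 holds, and let $\delta\in(0,1)$. For a sufficiently large constant $C_q\ge1$, take*

$$\lambda=C_q\sigma\left\{\sqrt{\frac{\log(D/\delta)}n}+n^{2/q-1}\Big(\frac D{t\delta}\Big)^{1/q}+\Big(\frac tn\Big)^{1-2/q}\right\}.$$

*Then (1) with $\mathbf A=\mathbf A_t$ has Frobenius error at most $4\lambda\sqrt s$ with probability at least $1-\delta$. Moreover, $\Pr(\mathbf A_t\ne\mathbf S_n)\le t$.*

*Proof:* By Markov's inequality, each observation is deleted with probability at most $t/n$. This proves the last claim. By Hölder's inequality, it also gives

$$|\mathbb E(\mathbf A_t)_{kl}-\Sigma^*_{kl}|\le(t/n)^{1-2/q}.\tag{3}$$

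Let $\xi_{kl}=x_{1k}x_{1l}1(\|\mathbf x_1\|_q^q\le nd/t)$. Then $\mathbb E\xi_{kl}^2\le1$. The untrimmed products need only have $q/2$ moments, but the rank-one structure gives

$$\sum_{k,l}\mathbb E|\xi_{kl}|^q=\mathbb E\big[\|\mathbf x_1\|_q^{2q}1(\|\mathbf x_1\|_q^q\le nd/t)\big]\le nd^2/t.\tag{4}$$

The Fuk–Nagaev inequality [16, Corollary 1.8] states that centered i.i.d. variables $\eta_i$ of variance at most one satisfy, for $u>0$,

$$\Pr\Big(\Big|\frac1n\sum_i\eta_i\Big|\ge u\Big)\le Cn^{1-q}u^{-q}\,\mathbb E|\eta_1|^q+2e^{-cnu^2}.$$

Apply it to each entry of $\mathbf E^\circ=\mathbf A_t-\mathbb E\mathbf A_t$ and use (4). For $\mu>0$,

$$\mathbb E\Phi_\mu(\mathbf E^\circ)\le\int_\mu^\infty2u\sum_{k,l}\Pr(|E^\circ_{kl}|\ge u)\,du\le Cs\mu^2\left\{\frac{Dn^{2-q}}{t\mu^q}+\frac{De^{-cn\mu^2}}{n\mu^2}\right\}.$$

Let $\mu$ be the sum of the first two terms of $\lambda$. For large $C_q$, the right-hand side is at most $\delta s\mu^2$. By (3) and Markov's inequality,

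$$\Phi_\lambda(\mathbf A_t-\mathbf\Sigma^*)\le\Phi_\mu(\mathbf E^\circ)\le s\lambda^2$$

with probability at least $1-\delta$. Lemma 3 completes the proof. ■

The lower bounds rest on a deterministic condition under which no threshold works, even one chosen with knowledge of $\mathbf\Sigma^*$.

**Lemma 5.** *Let $\mathcal S_0$ and $\mathcal N$ be nonempty sets of off-diagonal positions, with $\Sigma^*_{kl}=\theta>0$ on $\mathcal S_0$ and $\Sigma^*_{kl}=0$ on $\mathcal N$. Suppose that*

$$\operatorname{av}_{\mathcal N}|\mathbf A|\ge3\operatorname{av}_{\mathcal S_0}\mathbf A-\theta/8.\tag{5}$$

*Then every thresholding $\mathbf\Theta$ of $\mathbf A$ satisfies $\|\mathbf\Theta-\mathbf\Sigma^*\|_F^2\ge\theta^2\min\{|\mathcal S_0|,|\mathcal N|\}/64$.*

*Proof:* We may assume that the mean of $(\Theta_{kl}-\theta)^2$ over $\mathcal S_0$ is at most $\theta^2/24$. Put $h=\max\{\lambda,\theta/2\}$. Call a position in $\mathcal S_0$ bad if $\Theta_{kl}\le\theta/2$. At most a fraction $1/6$ of the positions are bad.

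At the other positions, (2) forces $A_{kl}>\lambda$ and $A_{kl}\ge\Theta_{kl}$, so $A_{kl}\ge h$. At bad positions, $A_{kl}\ge-|\Theta_{kl}-\theta|-\lambda$. By the Cauchy–Schwarz inequality,

$$\operatorname{av}_{\mathcal S_0}\mathbf A\ge\frac{5h}6-\frac\lambda6-\sqrt{\frac16\cdot\frac{\theta^2}{24}}\ge\frac h2.$$

Hence $\operatorname{av}_{\mathcal N}|\mathbf\Theta|\ge3h/2-\theta/8-\lambda\ge\theta/8$, which gives the claim. ■

We next construct the hard distributions. Their off-diagonal covariance is carried by rare observations, which therefore cannot all be discarded. Each rare observation also has a spike on a block of uncorrelated coordinates.

Set $d_0=\lfloor d/3\rfloor_2>d/6$, $b=\lfloor s/d\rfloor_2\ge2$ and $G=d_0/b\ge D/6$. Fix a power of two $m\in[2,d_0]$ and put $B=d_0/m$. Take disjoint sets $U,V,V'$ of $d_0$ coordinates each. We define three families of vectors, each vanishing outside its own set.

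- Split $U$ into $G$ *groups* of size $b$. The vectors $\mathbf u_1,\dots,\mathbf u_G$ are the rows of a Hadamard matrix of order $G$, with each entry repeated over one group.
- Split $V$ into $B$ *blocks* of size $m$. The vectors $\mathbf v_1,\dots,\mathbf v_{d_0}$ are obtained by placing one row of a Hadamard matrix of order $m$ on one block.
- The vectors $\mathbf v'_1,\dots,\mathbf v'_{d_0}$ are the rows of a Hadamard matrix on $V'$.

For an integer $1\le t\le\min\{n,\sqrt D\}$, let $p=t/(16n)$ and $a^2=p^{-2/q}/288$. Define

$$\mathbf y=\zeta a\big(\varepsilon\,\mathbf u_I+\varepsilon'\sqrt Z\,\mathbf v_J+\varepsilon''\sqrt{Z'}\,\mathbf v'_J\big).\tag{6}$$

Here $\zeta$ is Bernoulli$(p)$, the three signs and the indices $I,J$ are uniform, and $(Z,Z')$ is a nonnegative pair specified later. These ingredients are independent. We will ensure that

$$\mathbb EZ^{q/2}\le72^{q/2}B\qquad\text{and}\qquad Z'\le72,\tag{7}$$

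which gives $\mathbb E|y_k|^q\le pa^q72^{q/2}=2^{-q}$ for all $k$.

Let $\mathcal S_0$ consist of the ordered pairs of distinct coordinates in a common group. By orthogonality of Hadamard columns, the off-diagonal covariance of $\mathbf y$ equals

$$\theta=pa^2\asymp(t/n)^{1-2/q}$$

on $\mathcal S_0$ and vanishes elsewhere. Since $s/24\le|\mathcal S_0|=d_0(b-1)\le s/3$ and $d\le s/2$, Assumption 1 holds.

Take i.i.d. copies $\mathbf y_1,\dots,\mathbf y_n$. Call $i$ *active* if $\zeta_i=1$, and let $\nu$ be the number of active indices. Let $\mathcal E$ be the event that $\nu\le t/2$, the active $I_i$ are distinct, and the active $J_i$ are distinct. We have $\Pr(\nu>t/2)\le1/8$. The expected number of active pairs is at most $t^2/512$, and $1/d_0\le1/G\le6/t^2$. Therefore

$$\Pr(\mathcal E)\ge1-\tfrac18-\tfrac{12}{512}>0.84.\tag{8}$$

Write $L_0(\mathbf A)=\operatorname{av}_{\mathcal S_0}\mathbf A$. For active $i$, let $L_i(\mathbf A)$ be the average of $v_{J_i,k}v_{J_i,l}A_{kl}$ over the pairs $k\ne l$ in the block of $\mathbf v_{J_i}$. Suppose that $\mathbf A$ agrees off the diagonal with $\sum_{i,j}W_{ij}\mathbf y_i\mathbf y_j^\top$. On $\mathcal E$, orthogonality removes the terms with $i\ne j$, and

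$$L_0(\mathbf A)=a^2\sum_{i\text{ active}}W_{ii},\qquad L_i(\mathbf A)=\frac{a^2}{m-1}\Big(mW_{ii}Z_i-\sum_{j\sim i}W_{jj}Z_j\Big).\tag{9}$$

The last sum runs over the active indices using the same block as $i$, including $i$. It comes from subtracting the trace of that block.

**Proposition 6.** *Let $r=D^{1/(q-1)}$. There is a law satisfying Assumption 1 such that, with probability at least $1/2$, every thresholding $\mathbf\Theta$ of every pilot in $\mathcal A_{\rm wt}$ obeys*

$$\|\mathbf\Theta-\mathbf\Sigma^*\|_F\ge c\,\sigma\sqrt s\,\min\{1,r/n\}^{1-2/q}.\tag{10}$$

*Proof:* In (6), take

$$t=\lfloor\min\{n,r\}\rfloor,\qquad m=\lfloor\sqrt{s/t}\rfloor_2,\qquad Z=3t,\qquad Z'=0.$$

Then $m\ge2$ and $B\ge\sqrt{Dt}/6\ge t^{q/2}/6$, which gives (7). Also $B\ge t$, because $D/t\ge D^{2/3}>36$.

Let $\mathcal E'$ be the part of $\mathcal E$ on which the active observations use distinct blocks. Since $1/B\le6/t^2$, the calculation in (8) also gives $\Pr(\mathcal E')>0.84$.

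On $\mathcal E'$, choose $t$ blocks including all those used, and let $\mathcal N$ be their off-diagonal positions. Then $|\mathcal N|=tm(m-1)\ge s/8$. By (9), $L_i(\mathbf A)=3ta^2W_{ii}$. Thus, for every $\mathbf W$,

$$\operatorname{av}_{\mathcal N}|\mathbf A|\ge\frac1t\sum_{i\text{ active}}L_i(\mathbf A)=3L_0(\mathbf A).\tag{11}$$

Lemma 5 gives (10). ■

An equivariant pilot must choose its weights from the Gram matrix of the observations. We exploit this by giving the spikes random sizes that the Gram matrix does not reveal.

**Proposition 7.** *Let $r=D^{1/(q-2)}$. There is a law satisfying Assumption 1 such that, for each $\mathbf A\in\mathcal A_{\rm eq}$, with probability at least $1/2$ every thresholding of $\mathbf A$ obeys (10).*

*Proof:* Take $t=\lfloor\min\{n,r\}\rfloor$ and $m=\lfloor\sqrt s\rfloor_2$. Then $m\ge\sqrt D\ge t$ and $6B\ge\sqrt D\ge t^{q/2-1}\ge t$. Let $Z$ take values in $[12,12t]$, and set

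$$\Pr(Z\ge12z)=1/z\quad(1\le z\le t),\qquad Z'=(12t-Z)/B.$$

Then $Z'\le72$, and

$$\mathbb E(Z/12)^{q/2}=1+\tfrac q{q-2}(t^{q/2-1}-1)\le2t^{q/2-1}\le12B.$$

Hence (7) holds. By the choice of $Z'$, all active observations have the same squared length $\ell^2=a^2(d_0+12mt)$. On $\mathcal E$ they are also orthogonal.

Condition on the variables $\zeta_i,I_i,J_i$ and the signs, and suppose that $\mathcal E$ holds. The $Z_i$ remain i.i.d. Form a reference sample $(\mathbf y_i^\circ)$ by replacing the $j$th active observation with $\ell\mathbf e_j$, and let $\mathbf A^\circ$ be its pilot. This matrix does not depend on the $Z_i$.

Choose an orthogonal $\mathbf F$ with $\mathbf y_i=\mathbf F\mathbf y_i^\circ$ for all $i$. Equivariance gives $\mathbf A=\mathbf F\mathbf A^\circ\mathbf F^\top$. The reference sample is fixed by $\operatorname{diag}(\mathbf I_\nu,\mathbf Q)$ for every orthogonal $\mathbf Q$, so $\mathbf A^\circ=\operatorname{diag}(\mathbf A^\circ_{11},\gamma\mathbf I_{d-\nu})$ for a scalar $\gamma$. Therefore

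$$\mathbf A=\gamma\mathbf I+\sum_{i,j\text{ active}}W_{ij}\mathbf y_i\mathbf y_j^\top,\qquad\mathbf W=(\mathbf A^\circ_{11}-\gamma\mathbf I_\nu)/\ell^2,\tag{12}$$

and $\mathbf W$ does not depend on the $Z_i$.

Put $\Omega=\sum_{i\text{ active}}|W_{ii}|$. If $\Omega=0$, then $L_0(\mathbf A)=0$, and (5) holds with $\mathcal N$ the off-diagonal part of any block.

Suppose that $\Omega>0$. The indices with $|W_{ii}|\ge\Omega/(2t)$ carry at least half of $\Omega$. Each of them satisfies

$$\Pr(|W_{ii}|Z_i\ge6\Omega)=\min\{1,2|W_{ii}|/\Omega\}.$$

By independence, $\max_i|W_{ii}|Z_i\ge6\Omega$ with probability at least $1-e^{-1}$. On this event, let $i$ attain the maximum and let $\mathcal N$ be the off-diagonal part of its block. Since $\nu\le m/2$, (9) yields

$$\operatorname{av}_{\mathcal N}|\mathbf A|\ge|L_i(\mathbf A)|\ge\frac{m-\nu}{m-1}a^2|W_{ii}|Z_i\ge3a^2\Omega\ge3L_0(\mathbf A).\tag{13}$$

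In both cases $|\mathcal N|=m(m-1)\ge s/8$, so Lemma 5 applies. The total probability is at least $0.84(1-e^{-1})>1/2$. ■

Inequalities (11) and (13) are preserved when the pilot is multiplied by a positive number. Thus supplying the best scale for a scatter estimator does not help.

The next proposition is the usual Gaussian lower bound, of the kind given in [17]. The Appendix proves it for our whole range of $s$.

**Proposition 8.** *For any estimator, there is a Gaussian law satisfying Assumption 1 under which its Frobenius error is at least $c\sigma\sqrt s\min\{1,\sqrt{\log D/n}\}$ with probability at least $1/2$.*

The laws (6) have an atom at zero. Some degeneracy is unavoidable for a class as large as $\mathcal A_{\rm wt}$, which can output any symmetric matrix once the observations span $\mathbb R^d$. For equivariant pilots and for ordinary downweighting, the degeneracy can be removed.

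**Proposition 9.** *Add independent $N(\mathbf 0,\sigma\mathbf I/(4q))$ noise to the laws of Propositions 6 and 7. The resulting laws satisfy Assumption 1 and have smooth positive densities. Their coordinate variances are of order $\sigma$, and their covariance matrices have condition number $O(s/d)$. Moreover:*

*(i) Proposition 7 remains true with probability $2^{-18}$ in place of $1/2$.*

*(ii) Proposition 6 remains true for all pilots $\sum_iw_i\mathbf x_i\mathbf x_i^\top$ with data-dependent weights $0\le w_i\le2/n$, provided that $\sqrt s\min\{1,r/n\}^{1-2/q}\ge C$.*

We can now state the main result.

**Theorem 10.** *(sharp rates) Fix $q\ge4$ and $\delta\in(0,1/2)$. Let $n\ge1$ and $2d\le s\le d^2/256$, and define*

$$\psi(r)=\sigma\sqrt s\,\min\left\{1,\ \sqrt{\frac{\log D}n}+\Big(\frac rn\Big)^{1-2/q}\right\}.$$

*Then, with constants depending only on $q$ and $\delta$,*

$$\mathcal R_\delta(\mathcal A_{\rm sq})\asymp\mathcal R_\delta(\mathcal A_{\rm eq})\asymp\psi\big(D^{1/(q-2)}\big),\qquad\mathcal R_\delta(\mathcal A_{\rm wt})\asymp\psi\big(D^{1/(q-1)}\big).$$

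*In particular, for $q=4$ and $K=\sigma^2$,*

$$\mathcal R_\delta^2(\mathcal A_{\rm sq})\asymp\mathcal R_\delta^2(\mathcal A_{\rm eq})\asymp K\min\Big\{s,\frac{d\sqrt s}n\Big\},\qquad\mathcal R_\delta^2(\mathcal A_{\rm wt})\asymp K\min\Big\{s,\frac{(ds)^{2/3}}n\Big\}.$$

*Proof:* The zero matrix is a thresholding of every pilot and has error at most $\sigma\sqrt s$.

Apply Proposition 4 with both $t$ and the failure probability equal to $\delta/2$. Since $\mathbf A_t=\mathbf S_n$ with probability at least $1-\delta/2$, and

$$D^{1/q}n^{2/q-1}=\big(D^{1/(q-2)}/n\big)^{1-2/q},$$

we obtain the upper bound for $\mathcal A_{\rm sq}$. It also holds for $\mathcal A_{\rm eq}\supset\mathcal A_{\rm sq}$. For $\mathcal A_{\rm wt}$, apply Proposition 4 with $t=D^{1/(q-1)}$, which makes $(D/t)^{1/q}=t^{1-2/q}$.

The lower bounds follow from Propositions 6, 7 and 8, since the maximum of two terms is comparable to their sum. For $q=4$, the logarithmic term is absorbed because $\log D\lesssim D^{1/3}$. ■

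**Remark 11.** Suppose that $q>4$ and $\log D=o(n)$. By Theorem 10, the square-loss estimator attains the Gaussian rate uniformly if and only if $D\lesssim n^{q/2-2}(\log D)^{q/2}$. The sufficient condition obtained from [14] is $D\lesssim n^{q/4-1}$ up to logarithms, so the true exponent is twice as large. By Lemma 3, our upper bound also holds under a positive semidefinite constraint of the type used in [4].

## IV. Conclusion

Under coordinatewise moment conditions, the logarithmic dimension dependence of the entrywise Huber estimator cannot be recovered by thresholding an equivariant or reweighted scatter matrix. Equivariant robustification leaves the worst-case rate of the sample covariance unchanged. Under four moments, weights that use the coordinates improve $D^{1/2}$ to $D^{1/3}$, and no further.

These statements concern a fixed confidence level and a common threshold level for all entries. The lower bounds do not cover thresholds computed separately from each sequence of products, as in [18]. They also do not cover smaller models, such as elliptical laws or laws with bounded kurtosis in every direction.

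## Appendix

**Lemma 12.** *Let $N\ge5$, let $\mathbf C,\mathbf M$ be symmetric $N\times N$ matrices with $\operatorname{tr}\mathbf M=0$, and let $\mathbf Q$ be Haar distributed on $O(N)$. Then $f=\langle\mathbf C,\mathbf Q\mathbf M\mathbf Q^\top\rangle$ satisfies $\Pr(f\ge0)\ge2^{-16}$.*

*Proof:* We may assume that $\operatorname{tr}\mathbf C=0$ and $\|\mathbf C\|_F=\|\mathbf M\|_F=1$. Conjugation by $O(N)$ acts irreducibly on the traceless symmetric matrices, a space of dimension less than $N^2$. Schur's lemma gives $\mathbb Ef=0$ and $\mathbb Ef^2\ge N^{-2}$.

Realize $\mathbf Q$ through the polar decomposition $\mathbf\Gamma=\mathbf Q\mathbf P$ of a standard Gaussian matrix. The factors are independent, and the law of $\mathbf P$ is invariant under conjugation. The self-adjoint map $\mathbf M\mapsto\mathbb E\mathbf P\mathbf M\mathbf P$ is therefore a scalar $\kappa$ on traceless symmetric matrices. Evaluating it at $\mathbf e_k\mathbf e_l^\top+\mathbf e_l\mathbf e_k^\top$ gives $\kappa=\mathbb E(P_{kk}P_{ll}+P_{kl}^2)$ for $k\ne l$.

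We have $\mathbb E\operatorname{tr}\mathbf P^2=N^2$ and $\mathbb E\operatorname{tr}\mathbf P^4=N^2(2N+1)$. Hölder's inequality then gives $(\mathbb E\operatorname{tr}\mathbf P)^2\ge N^4/(2N+1)$. Summing over $k\ne l$,

$$N(N-1)\kappa\ge\frac{N^4}{2N+1}-N^2\ge\frac{N^3}4,$$

so $\kappa\ge N/4$.

Let $\varphi=\langle\mathbf C,\mathbf\Gamma\mathbf M\mathbf\Gamma^\top\rangle$, so that $\kappa f=\mathbb E[\varphi\mid\mathbf Q]$. Diagonalizing $\mathbf C$ and $\mathbf M$ shows that $\varphi$ has the law of $\sum_jc_j(g_j^2-1)$, with independent standard normal $g_j$ and $\sum_jc_j^2=1$. Hence $\mathbb E\varphi^4=12+48\sum_jc_j^4\le60$. Jensen's inequality gives $\mathbb Ef^4\le15360\,(\mathbb Ef^2)^2$.

Finally, $\mathbb E|f|=2\mathbb Ef_+$, so

$$(\mathbb Ef^2)^3\le(\mathbb E|f|)^2\,\mathbb Ef^4\le4\,\mathbb Ef^2\,\Pr(f>0)\,\mathbb Ef^4.$$

Thus $\Pr(f>0)\ge1/61440>2^{-16}$. ■

### A. Proof of Proposition 8

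*Proof:* Use the $G$ groups of $U$ and put $H=G/2$. Since $G\ge D/6$ is a power of two, $H\ge32$ and $\log(H/8)\gtrsim\log D$. Set $\vartheta^2=\min\{1/4,\log(H/8)/(8n)\}$.

For a permutation $\pi$ of $\{1,\dots,H\}$, let $\mathbf z\in\mathbb R^G$ be centered Gaussian with unit variances. Let $z_j$ and $z_{H+\pi(j)}$ have correlation $\vartheta$, with all other correlations zero. Let $\mathbf x$ equal $z_j/\sqrt q$ on the $j$th group and zero outside $U$. Its covariance has $2d_0b\le s$ nonzero entries, and Assumption 1 holds.

At most $2^H(H/2)!$ permutations agree with a given one in at least $H/2$ places. A greedy choice therefore gives a set $\Pi$ of at least $(H/8)^{H/2}$ permutations, any two differing in more than $H/2$ places. Their covariances have squared Frobenius distance at least $2Hb^2\vartheta^2/q^2\ge s\vartheta^2/(12q^2)$.

The Kullback–Leibler divergence of each $n$-sample law from the law with $\vartheta=0$ is

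$$-\tfrac{nH}2\log(1-\vartheta^2)\le nH\vartheta^2\le\tfrac14\log|\Pi|.$$

By Fano's inequality, any rule for identifying $\pi\in\Pi$ errs with probability at least $3/4-\log2/\log|\Pi|>1/2$ for some $\pi$. Apply this to the rule that selects the covariance nearest to the estimator. ■

### B. Proof of Proposition 9

*Proof:* Write $\mathbf x_i=\mathbf y_i+\tau\mathbf g_i$, where $\tau=1/(2\sqrt q)$ and the $\mathbf g_i$ are standard Gaussian. Each coordinate of either summand has $L^q$ norm at most $1/2$. The off-diagonal covariance is unchanged, so Assumption 1 holds. The variances lie in $[\tau^2,1]$, and the eigenvalues of $\mathbf\Sigma^*$ lie in $[\tau^2,1+s/d]$.

(i) Condition as in the proof of Proposition 7, and keep $\mathbf F$ and $\mathbf y_i^\circ$. Take fresh standard Gaussian vectors $\mathbf g_i^\circ$ and an independent Haar matrix $\mathbf Q\in O(d-\nu)$. Put $\mathbf O=\mathbf F\operatorname{diag}(\mathbf I_\nu,\mathbf Q)$. Given the $\mathbf y_i$, the sample

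$$\mathbf x_i=\mathbf O(\mathbf y_i^\circ+\tau\mathbf g_i^\circ)=\mathbf y_i+\tau\mathbf O\mathbf g_i^\circ$$

has the required law. Its pilot is $\mathbf A=\mathbf O\mathbf A^\circ\mathbf O^\top$, where $\mathbf A^\circ$ now denotes the pilot of $(\mathbf y_i^\circ+\tau\mathbf g_i^\circ)$. The matrix $\mathbf A^\circ$ is independent of $\mathbf Q$ and the $Z_i$.

Let $\bar{\mathbf A}$ be the average of $\mathbf A$ over $\mathbf Q$ alone. It has the form (12), with $\gamma=\operatorname{tr}\mathbf A^\circ_{22}/(d-\nu)$, and its weights are independent of the $Z_i$. We may therefore apply the argument leading to (13) to $\bar{\mathbf A}$. With probability at least $1/2$, it yields a linear functional $\Lambda$ with $\Lambda(\bar{\mathbf A})\ge0$. This functional equals $\pm L_i-3L_0$ for an active $i$, or $-3L_0$ if $\Omega=0$, and it does not depend on $\mathbf Q$.

With everything except $\mathbf Q$ fixed,

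$$\Lambda(\mathbf A)-\Lambda(\bar{\mathbf A})=\langle\mathbf C,\mathbf Q(\mathbf A^\circ_{22}-\gamma\mathbf I)\mathbf Q^\top\rangle+\langle\mathbf C',\mathbf Q\rangle$$

for fixed matrices $\mathbf C,\mathbf C'$, with $\mathbf C$ symmetric. Replacing $\mathbf Q$ by $-\mathbf Q$ preserves the first term and negates the second. By Lemma 12, both terms are nonnegative with probability at least $2^{-17}$. In that case $\Lambda(\mathbf A)\ge0$, which implies (5). Lemma 5 proves (i).

(ii) Condition on the $\mathbf y_i$, and work on the event $\mathcal E'$ from Proposition 6. Write

$$\frac1t\sum_{i\text{ active}}L_i(\mathbf A)-3L_0(\mathbf A)=\langle\mathbf C,\mathbf A\rangle,$$

where $\mathbf C$ is symmetric with zero diagonal. By (11), $\langle\mathbf C,\mathbf y_i\mathbf y_i^\top\rangle=0$ for every $i$. The definitions of $L_0$ and $L_i$ give

$$\|\mathbf C\|_F^2\le\frac1{|\mathcal N|}+\frac9{|\mathcal S_0|}\lesssim\frac1s,\qquad\|\mathbf C\mathbf y_i\|_2^2=\zeta_ia^2\Big(\frac9{d_0}+\frac3{tm}\Big)\lesssim\frac{\zeta_ia^2}{\sqrt s}.$$

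For all admissible weights simultaneously,

$$|\langle\mathbf C,\mathbf A\rangle|\le\frac2n\sum_{i=1}^n\big(2\tau|\mathbf g_i^\top\mathbf C\mathbf y_i|+\tau^2|\mathbf g_i^\top\mathbf C\mathbf g_i|\big).$$

Since $\nu/n\le8p$ and $pa\le\sqrt\theta$, the conditional mean of the right-hand side is at most $C(\sqrt\theta\,s^{-1/4}+s^{-1/2})$. This is at most $\theta/32$ once $\theta\sqrt s$ exceeds a sufficiently large constant, which the hypothesis ensures. By Markov's inequality, (5) then holds for all admissible weights with conditional probability at least $3/4$. Since $0.84\cdot3/4>1/2$, Lemma 5 proves (ii). ■
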